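\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{Worst-Case Rates for Uniform Convergence and M Estimation\\ with Lipschitz Criteria under Network Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sasaki (2025) proves a uniform law of large numbers for $\psi$-dependent network data, without a rate. This paper finds the best possible exponent for bounded criteria that are jointly Lipschitz in the observation and a $d$-dimensional parameter in a compact set. Let $\rho_n$ be the average dependence coefficient over pairs of nodes, so that a single sample mean converges at rate $\rho_n^{1/2}$. In the worst case over networks and over metrics on the observations, the exponent for uniform convergence is $3/8$ if $d=1$ and $(d+6)/(6d+12)$ if $d\ge2$. For M estimation with a quadratically identified maximum, it is $(d+2)/(6d+8)$. The lower bounds apply to all estimators, and hold on bounded-degree networks with geometrically decaying dependence. For the Euclidean metric, I determine the two exponents exactly for exchangeable observations, and to within $1/18$ and $1/70$ otherwise.
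\end{abstract}

\section{Introduction}\label{sec:intro}

The $\psi$-dependence framework of Kojevnikov, Marmer, and Song (KMS, 2021), which adapts that of Doukhan and Louhichi (1999), has become a standard basis for the econometrics of network data. Its law of large numbers is governed by a single number: the average $\rho_n$ of the dependence coefficients over all pairs of nodes. The sample mean of a bounded Lipschitz function lies within $O_p(\rho_n^{1/2})$ of its expectation. Sasaki (2025) shows that $\rho_n\to0$ also gives a uniform law of large numbers (ULLN) over Lipschitz parametric classes, and hence the consistency of GMM and M estimators.

That ULLN is qualitative. With uniform Lipschitz constants, its finite-net proof can be made to give the rate $\rho_n^{1/(d+2)}$, whose exponent vanishes as the dimension $d$ of the parameter grows. Under independence, on the other hand, the uniform and pointwise rates coincide in every dimension. How far can the ULLN be improved under the dependence condition that it actually imposes?

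Existing rate results rest on other structure. For time series, see Yu (1994), Andrews and Pollard (1994), Deb and Mukherjee (2024), and Dedecker, Kroll, Merlev\`ede, and Wendler (2026). For networks, Lee and Song (2019) assume conditional independence outside neighborhoods, Gao and Pouzo (2026) work with couplings, and Chen, Liang, and Wang (2026) obtain sharp rates under Dobrushin's condition. The KMS condition only bounds covariances of Lipschitz functions, and the bound weakens as the groups of nodes grow. I know of no matching upper and lower bounds in the literature for fixed $d$ under this condition.

The main contribution of this paper is to provide such bounds. The exponents are
\begin{equation}\label{eq:exponents}
\begin{aligned}
r_d&=\min\Bigl\{\frac{d+2}{4d+4},\ \frac{d+6}{6d+12}\Bigr\},&\qquad m_d&=\frac{d+2}{6d+8},\\
r_d^*&=\min\Bigl\{\frac{d+4}{4d+8},\ \frac{d+8}{6d+12}\Bigr\},&\qquad m_d^*&=\frac{d+4}{6d+16}.
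\end{aligned}
\end{equation}
Sasaki leaves the metric on the observations unspecified. At that level of generality, and for bounded, jointly Lipschitz criteria, the worst-case exponent of $\rho_n$ is exactly $r_d$ for the ULLN. It is exactly $m_d$ for M estimation with a quadratically identified maximum. For the Euclidean metric used by KMS, the worst-case exponents are exactly $r_d^*$ and $m_d^*$ if the observations are exchangeable. Without exchangeability, I show only that they lie in $[r_d,r_d^*]$ and $[m_d,m_d^*]$.

\begin{center}
\begin{tabular}{lcccccc}
\hline
$d$ & $1$ & $2$ & $3$ & $4$ & $10$ & $\to\infty$\\
\hline
Finite-net bound & $1/3$ & $1/4$ & $1/5$ & $1/6$ & $1/12$ & $0$\\
$r_d$ & $3/8$ & $1/3$ & $3/10$ & $5/18$ & $2/9$ & $1/6$\\
$r_d^*$ & $5/12$ & $3/8$ & $7/20$ & $1/3$ & $1/4$ & $1/6$\\
$m_d$ & $3/14$ & $1/5$ & $5/26$ & $3/16$ & $3/17$ & $1/6$\\
$m_d^*$ & $5/22$ & $3/14$ & $7/34$ & $1/5$ & $7/38$ & $1/6$\\
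\hline
\end{tabular}
\end{center}

Thus the finite-net rate can be improved in every dimension, but the pointwise rate cannot be reached in any. The examples behind the lower bounds look benign. The degrees are bounded, dependence decays geometrically, the marginal distribution is fixed, and the sample criterion has variance $O(1/n)$ at every parameter value.

Several tools are borrowed. Splitting the nodes into weakly dependent classes follows Janson (2004). Making two subsamples select the same index through shared randomness is an idea from replicable learning (Impagliazzo, Lei, Pitassi, and Sorrell, 2022), which I implement with the exponential shifts of Miller, Peng, and Xu (2013). The networks are standard random expanders (Hoory, Linial, and Wigderson, 2006), with random links added in the spirit of Bollob\'as and Chung (1988). Chaining and peeling are as in van der Vaart and Wellner (1996).

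Section \ref{sec:setup} states the assumptions. Section \ref{sec:ulln} gives the bounds for the ULLN. Sections \ref{sec:m} and \ref{sec:gmm} treat M and GMM estimation, and Section \ref{sec:summary} summarizes. All proofs are in the appendix.

\section{The Setup}\label{sec:setup}

The observations take values in a separable metric space $(\mathcal Y,\dist)$. The product $\mathcal Y^a$ carries the metric $\sum_{t=1}^a\dist(y_t,y_t')$. For $F:\mathcal Y^a\to\mathbb R$, write $\|F\|_{BL}=\|F\|_\infty+\Lip(F)$. The \emph{Euclidean case} is $\mathcal Y=\mathbb R^v$ with its usual metric and $v$ fixed. As in Sasaki's applications, I take the conditioning $\sigma$-field of KMS to be trivial.

\subsection{$\psi$-Dependent Processes}

A network on $N_n=\{1,\dots,n\}$ has shortest-path distance $d_n$, and $d_n(A,B)=\min_{i\in A,i'\in B}d_n(i,i')$. Node $i$ carries the observation $Y_{n,i}$, and $Y_{n,A}=(Y_{n,i})_{i\in A}$.

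\begin{assumption}[KMS, Assumption 2.1 (a); Sasaki, Assumption 1]\label{a:psi}
There are a constant $C\ge1$ and coefficients $1=\vartheta_{n,0}\ge\vartheta_{n,1}\ge\cdots\ge0$ such that
\[
\bigl|\Cov\bigl(F(Y_{n,A}),G(Y_{n,B})\bigr)\bigr|\le C\,|A|\,|B|\,\|F\|_{BL}\|G\|_{BL}\,\vartheta_{n,d_n(A,B)}
\]
for all disjoint nonempty $A,B\subset N_n$ and all bounded Lipschitz $F,G$. Here $\vartheta_{n,\infty}=\lim_s\vartheta_{n,s}$.
\end{assumption}

Monotonicity is no restriction, since the coefficients can be replaced by their running minima. Define
\[
\rho_n=\frac1{n^2}\sum_{i,i'\in N_n}\vartheta_{n,d_n(i,i')}\in[1/n,1]
\qquad\text{and}\qquad \ell_n=\log(e/\rho_n).
\]
On a connected network, $\rho_n=n^{-1}+n^{-1}\sum_{s\ge1}\delta_n^\partial(s)\vartheta_{n,s}$, where $\delta_n^\partial(s)$ is the average number of nodes at distance $s$ from a node. Sasaki's Assumption 2 then says precisely that $\rho_n\to0$.

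\subsection{Function Classes}

\begin{assumption}[Lipschitz Class]\label{a:class}
The set $\Theta\subset\mathbb R^d$ is compact. For some constant $L$, the function $f:\mathcal Y\times\Theta\to\mathbb R$ satisfies $|f|\le L$ and
\[
|f(y,\theta)-f(y',\theta')|\le L\bigl(\dist(y,y')+\|\theta-\theta'\|\bigr).
\]
\end{assumption}

This is Sasaki's Assumptions 3--5 with one addition: the Lipschitz constant in $y$ is uniform in $\theta$. Without the addition, the convergence can be arbitrarily slow (Appendix \ref{app:slow}). Write
\[
Q_n(\theta)=\frac1n\sum_{i\in N_n}f(Y_{n,i},\theta)\qquad\text{and}\qquad Q(\theta)=E\,Q_n(\theta).
\]
The upper bounds allow $Q$ to depend on $n$.

\section{Uniform Law of Large Numbers}\label{sec:ulln}

\subsection{Upper Bound}

\begin{theorem}[Rate of the ULLN]\label{thm:upper}
Suppose that Assumptions \ref{a:psi} and \ref{a:class} hold.

\noindent(i) There is a constant $K$, depending only on $C$, $L$, $d$, and the diameter of $\Theta$, such that
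\[
E\sup_{\theta\in\Theta}|Q_n(\theta)-Q(\theta)|\le K\ell_n^4\,\rho_n^{r_d}.
\]
(ii) In the Euclidean case, if $(Y_{n,1},\dots,Y_{n,n})$ is exchangeable, the same holds with $r_d^*$ in place of $r_d$ and with $K$ depending also on $v$.
\end{theorem}

The idea is as follows. A large uniform error occurs at a random location, and no fixed location is likely. Two small subsamples can nevertheless both find that location. They would then be strongly dependent, which Assumption \ref{a:psi} rules out if they are far enough apart.

\subsection{Lower Bound}

All the lower bounds are attained by models of the following kind.

\begin{definition}[$\varepsilon$-Example]\label{def:example}
Let $\varepsilon\in(0,1)$, and let $\Theta$ be the closed unit ball of $\mathbb R^d$. An \emph{$\varepsilon$-example} consists of a space $\mathcal Y$, a law $P$, a function $f$, and an integer $\lambda\ge2$, none depending on $n$, together with a network and a row $(Y_{n,i})_{i\in N_n}$ for each large $n$, such that:
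\begin{enumerate}
\item[(a)] the network is connected and has degrees at most $10\lambda+22$;
\item[(b)] Assumption \ref{a:psi} holds with $C=1$ and $\vartheta_{n,s}=\lambda^{-s}$, and $\rho_n\le2n^{-1+\varepsilon}$;
\item[(c)] the row is exchangeable with marginal law $P$;
\item[(d)] Assumption \ref{a:class} holds, $Q(\theta)=-\|\theta\|^2$, and $\sup_\theta\Var Q_n(\theta)=O(1/n)$.
\end{enumerate}
The example is \emph{Euclidean} if $\mathcal Y=\mathbb R^d$ with its usual metric and $P$ is uniform on $[0,1]^d$.
\end{definition}

\begin{theorem}[Sharpness of the Rate]\label{thm:lower}
For every $d\ge1$ and $\varepsilon\in(0,1)$, there is an $\varepsilon$-example with the following properties.

\noindent(i) $\Pr\bigl(\sup_\theta|Q_n(\theta)-Q(\theta)|\ge n^{-r_d-\varepsilon}\bigr)\to1$.

\noindent(ii) For all large $n$, every estimator of the population criterion has uniform error at least $n^{-r_d-\varepsilon}$ with probability at least $1/2$, either under this row or under some i.i.d.\ row with the same $f$.

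\noindent There is also a Euclidean $\varepsilon$-example with both properties, with $r_d^*$ in place of $r_d$.
\end{theorem}

Since $\rho_n\le2n^{-1+\varepsilon}$ and $\varepsilon$ is arbitrary, neither exponent in Theorem \ref{thm:upper} can be increased. An i.i.d.\ row satisfies Assumption \ref{a:psi} with the same network and coefficients. Part (ii) therefore shows that no other estimator has a better worst-case exponent, even one that knows the network and the coefficients.

The examples contain a latent shock that slightly tilts every observation in the same direction, chosen at random from many. A small group of nodes cannot tell which direction was chosen. A large group can, but in the network I construct any two large groups are close to each other, so Assumption \ref{a:psi} tolerates their dependence. In the first example, $\mathcal Y$ is the compact cube $[0,1]^{\mathbb N}$ with a weighted supremum metric.\footnote{A Borel isomorphism carries this example to $\mathbb R$ with a non-Euclidean metric, so it falls within Sasaki's formulation.}

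\section{M Estimation}\label{sec:m}

Let $\hat\theta_M$ be a measurable maximizer of $Q_n$ over $\Theta$. A rate requires a quantitative form of identification, and I use the usual one.

\begin{assumption}[Quadratic Identification]\label{a:id}
There are $\theta_0\in\Theta$ and $c>0$ such that $Q(\theta_0)-Q(\theta)\ge c\|\theta-\theta_0\|^2$ for all $\theta\in\Theta$.
\end{assumption}

\subsection{Rate of the M Estimator}

\begin{corollary}[Rate of the M Estimator]\label{cor:m}
If Assumptions \ref{a:psi}--\ref{a:id} hold, then $\|\hat\theta_M-\theta_0\|=O_p(\ell_n^4\rho_n^{m_d})$. In the Euclidean case with exchangeable rows, $m_d$ can be replaced by $m_d^*$.
\end{corollary}

\begin{theorem}[Sharpness for M Estimation]\label{thm:m}
For every $d\ge1$ and $\varepsilon\in(0,1)$, there is an $\varepsilon$-example with the following properties.

\noindent(i) $\liminf_n\Pr\bigl(\|\hat\theta_M-\theta_0\|\ge n^{-m_d-\varepsilon}\bigr)\ge1/2$, where $\theta_0=0$.

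\noindent(ii) For all large $n$, every estimator of the population maximizer has error at least $n^{-m_d-\varepsilon}$ with probability at least $1/3$, either under this row or under some i.i.d.\ row that satisfies Assumption \ref{a:id} with the same $f$ and $c=1/2$.

\noindent There is also a Euclidean $\varepsilon$-example with both properties, with $m_d^*$ in place of $m_d$.
\end{theorem}

\subsection{Guide in Practice for M Estimation}

For i.i.d.\ data, a Lipschitz criterion with a nondegenerate quadratic maximum gives a root-$n$ consistent M estimator, whether or not $f$ is differentiable (van der Vaart, 1998, Corollary 5.53). This does not carry over to networks. With one parameter and uniformly distributed scalar data, the worst-case error is at least $n^{-5/22-\varepsilon}$, even though $\rho_n$ is nearly $1/n$.

The criteria in Theorem \ref{thm:m} have kinks in $\theta$, so there is no conflict with Sasaki's normality theorem, which assumes a Lipschitz Hessian. Extending that theorem to general Lipschitz criteria requires more than a bound on $\rho_n$.

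\section{GMM Estimation}\label{sec:gmm}

Now let $f$ be a vector of moment functions with sample mean $\bar f_n(\theta)$. Let $\hat\theta_{GMM}$ minimize $\bar f_n(\theta)^\top W_n\bar f_n(\theta)$, where $W_n$ converges in probability to a positive definite matrix. I record an elementary fact for contrast.

\begin{proposition}[Rate of the GMM Estimator]\label{prop:gmm}
Let Assumption \ref{a:psi} hold, and let each component of $f$ satisfy Assumption \ref{a:class}. Suppose that $E\bar f_n(\theta_0)=0$ and $\|E\bar f_n(\theta)\|\ge c\|\theta-\theta_0\|$ on $\Theta$ for some $c>0$. Then $\|\hat\theta_{GMM}-\theta_0\|=O_p(\rho_n^{1/2})$.
\end{proposition}

Strongly identified GMM thus keeps the pointwise rate, although its moments may converge uniformly only at the slower rate of Section \ref{sec:ulln}.

\section{Summary and Discussions}\label{sec:summary}

For bounded, jointly Lipschitz classes, the ULLN of Sasaki (2025) holds with exponent $r_d$, and no larger exponent is valid for all networks and metrics. Under quadratic identification, the corresponding exponent for M estimation is $m_d$.

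Two matters remain open. First, the bounds match in the exponent, and I make no claim about logarithmic factors. Second, I have not determined the exponents for Euclidean observations that are not exchangeable. There the bounds differ by $r_d^*-r_d\le1/18$ and $m_d^*-m_d\le1/70$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, D. W. K. and D. Pollard (1994). An introduction to functional central limit theorems for dependent stochastic processes. \emph{International Statistical Review} 62, 119--132.
\item Bollob\'as, B. and F. R. K. Chung (1988). The diameter of a cycle plus a random matching. \emph{SIAM Journal on Discrete Mathematics} 1, 328--333.
\item Chen, Z., Y. Liang, and X. Wang (2026). Uniform convergence and optimal agnostic learning under Dobrushin dependence. arXiv:2612.24970.
\item Deb, N. and D. Mukherjee (2024). Trade-off between dependence and complexity for nonparametric learning: An empirical process approach. arXiv:2401.08978.
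\item Dedecker, J., M. Kroll, F. Merlev\`ede, and M. Wendler (2026). The empirical process of strongly mixing data. arXiv:2612.26461.
\item Doukhan, P. and S. Louhichi (1999). A new weak dependence condition and applications to moment inequalities. \emph{Stochastic Processes and Their Applications} 84, 313--342.
\item Gao, M. and D. Pouzo (2026). Coupling and maximal inequalities for graph-dependent empirical processes. Preprint.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.
\item Hoory, S., N. Linial, and A. Wigderson (2006). Expander graphs and their applications. \emph{Bulletin of the American Mathematical Society} 43, 439--561.
\item Impagliazzo, R., R. Lei, T. Pitassi, and J. Sorrell (2022). Reproducibility in learning. \emph{Proceedings of STOC 2022}.
\item Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures and Algorithms} 24, 234--248.
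\item Kojevnikov, D., V. Marmer, and K. Song (2021). Limit theorems for network dependent random variables. \emph{Journal of Econometrics} 222, 882--908.
\item Lee, J. H. and K. Song (2019). Stable limit theorems for empirical processes under conditional neighborhood dependence. \emph{Bernoulli} 25, 1189--1224.
\item Miller, G. L., R. Peng, and S. C. Xu (2013). Parallel graph decompositions using random shifts. \emph{Proceedings of SPAA 2013}.
\item Sasaki, Y. (2025). GMM and M estimation under network dependence. arXiv:2503.00290.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{list}

\appendix
\section*{Appendix}

Throughout, I write $Y_i=Y_{n,i}$, $\rho=\rho_n$, and $\vartheta(i,i')=\vartheta_{n,d_n(i,i')}$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$. In Appendix \ref{app:upper}, they depend only on the quantities listed in Theorem \ref{thm:upper}.

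\section{Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

I begin with finite classes. Let $g_1,\dots,g_J$ satisfy $\|g_j\|_\infty\le h$ and $\Lip(g_j)\le1$, where $0<h\le1$. Put
\[
X_{ij}=g_j(Y_i)-Eg_j(Y_i),\qquad S^A_j=\frac1{|A|}\sum_{i\in A}X_{ij},\qquad S=S^{N_n},\qquad \ell=\log(eJ/\rho).
\]
Assumption \ref{a:psi} gives $ES_j^2\le4C\rho$, and hence
\begin{equation}\label{eq:second}
E\|S\|_\infty\lesssim\sqrt{J\rho}.
\end{equation}
In the next three proofs I assume, at the cost of doubling $J$, that the class is closed under negation. Then $\|S^A\|_\infty=\max_jS_j^A$.

\begin{lemma}\label{lem:class}
Let $0<\tau<1$, and let $V\subset N_n$ satisfy $\vartheta(i,i')\le\tau$ for all distinct $i,i'\in V$. Then
\[
E\|S^V\|_\infty\lesssim\ell^{3/2}\bigl(h|V|^{-1/2}+h\tau^{1/4}+\tau^{1/2}\bigr).
\]
\end{lemma}

\begin{proof}
We may assume $|V|\ge2$. Let
\[
\Lambda=4+\log J,\qquad k_0=\lfloor\min\{|V|/2,\tau^{-1/2}\}\rfloor,\qquad t_0=12\Lambda^{3/2}h/\sqrt{k_0}+\Lambda\sqrt\tau .
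\]
It suffices to prove
\begin{equation}\label{eq:tail}
\Pr\bigl(\max_jS_j^V>t\bigr)\lesssim u^{-4/3}\qquad\text{for }t=ut_0,\ u\ge1,
\end{equation}
because integration then gives $E\|S^V\|_\infty\lesssim t_0$. We may assume $t\le2h$, so that $u\le\sqrt{k_0}$. Put $\zeta=t/(4\Lambda)$ and $k=\lceil k_0u^{-2/3}\rceil$. Then
\[
8h^2\Lambda/\zeta^2\le k\le\min\{k_0,\,2k_0u^{-2/3}\}.
\]

Let $(A,B)$ be a uniformly random pair of disjoint $k$-subsets of $V$. Let $\xi_1,\dots,\xi_J$ be i.i.d.\ exponential with mean $\zeta$. Take $(A,B)$, $\xi$, and the data to be mutually independent. For $x\in\mathbb R^J$, define
\[
w_j(x)=\min\Bigl\{1,\ \zeta^{-1}\Bigl(x_j+\xi_j-\max\bigl\{t/2,\ \max_{j'\ne j}(x_{j'}+\xi_{j'})\bigr\}\Bigr)_+\Bigr\}.
\]
At most one $w_j(x)$ is nonzero. Let $\mathcal E=\{\max_j\xi_j\le t/4\}$ and
\[
T=\mathbf 1_{\mathcal E}\sum_jw_j(S^A)\,w_j(S^B).
\]

\emph{Lower bound on $ET$.} Fix data with $\max_jS^V_j>t$. For every real $s$, we have $\Pr(\xi_j>s+3\zeta)\ge e^{-3}\Pr(\xi_j>s)$. Apply this conditionally on the other shifts and sum over $j$. It follows that, with probability at least $e^{-3}$, the largest coordinate of $S^V+\xi$ exceeds all the others by at least $3\zeta$. Also, $\Pr(\mathcal E^c)\le Je^{-\Lambda}=e^{-4}$.

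By the inequality of Hoeffding (1963) for sampling without replacement, both $S^A$ and $S^B$ are within $\zeta$ of $S^V$ in the maximum norm, except with probability at most $4J\exp(-k\zeta^2/(8h^2))\le1/2$. When all three events occur, the leading index has $w_j(S^A)=w_j(S^B)=1$. Therefore
\[
ET\ge\tfrac12(e^{-3}-e^{-4})\Pr\bigl(\max_jS_j^V>t\bigr).
\]

\emph{Upper bound on $ET$.} Fix $A$, $B$, and $\xi\in\mathcal E$. For independent uniform signs $\sigma_j$, put $W_\sigma=\sum_j\sigma_jw_j$. This function is bounded by one and is $(4/\zeta)$-Lipschitz in the maximum norm. The map $Y_A\mapsto S^A$ is $(1/k)$-Lipschitz. Assumption \ref{a:psi} thus gives
\[
\sum_j\Cov\bigl(w_j(S^A),w_j(S^B)\bigr)=E_\sigma\Cov\bigl(W_\sigma(S^A),W_\sigma(S^B)\bigr)\le C\tau(k+4/\zeta)^2\lesssim u^{-4/3}.
\]
Next, $\sum_jw_j\le1$, and $w_j(x)>0$ implies $x_j>t/4$. By Chebyshev's inequality,
\[
\sum_jEw_j(S^A)\,Ew_j(S^B)\le\max_j\Pr(S_j^A>t/4)\lesssim\frac{h^2/k+\tau}{t^2}\lesssim u^{-4/3}.
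\]
Hence $ET\lesssim u^{-4/3}$, which proves \eqref{eq:tail}.
\end{proof}

\begin{lemma}\label{lem:free}
On every network, $E\|S\|_\infty\lesssim\ell^{5/2}\bigl(h\rho^{1/6}+h^{1/2}\rho^{1/4}\bigr)$.
\end{lemma}

\begin{proof}
Let $\tau=\frac12\min\{\rho^{2/3},h\rho^{1/2}\}$ and $p=\rho/\tau$. Call an ordered pair $(i,i')$ close if $\vartheta(i,i')>\tau$. There are at most $pn^2$ close pairs, including the diagonal.

Tur\'an's theorem says that a graph with $u$ vertices and $m$ edges has an independent set of size at least $u^2/(2m+u)$. So any $u$ nodes contain a set of at least $u^2/(pn^2)$ nodes in which no two distinct nodes are close. Repeatedly remove a largest such set, obtaining a partition $V_1,V_2,\dots$ of $N_n$.

Number the nodes in the reverse order of their removal. Node $u$ then belongs to a class of size at least $\max\{1,u^2/(pn^2)\}$. Since $p\ge\rho$,
\[
\frac1n\sum_q|V_q|^{1/2}\le\frac1n\sum_{u=1}^n\min\Bigl\{1,\frac{n\sqrt p}{u}\Bigr\}\le\int_0^1\min\Bigl\{1,\frac{\sqrt p}{s}\Bigr\}ds\le\ell\sqrt p.
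\]
Now $S=\sum_q(|V_q|/n)S^{V_q}$, so Lemma \ref{lem:class} gives
\[
E\|S\|_\infty\lesssim\ell^{5/2}\bigl(h\sqrt{\rho/\tau}+h\tau^{1/4}+\tau^{1/2}\bigr).
\]
Substituting the value of $\tau$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:euclid}
In the Euclidean case with an exchangeable row, put $\kappa=\sqrt J\rho$. Then
\[
E\|S\|_\infty\lesssim\ell\bigl(h^{2/3}\kappa^{1/3}+\kappa^{1/2}\bigr).
\]
\end{lemma}

\begin{proof}
Let $k=\lfloor\frac12\min\{(h/\kappa)^{2/3},h^2/\kappa\}\rfloor$, so that $k\le1/(2\rho)\le n/2$. If $k=0$ or $\rho\ge1/2$, the claim follows from $\|S\|_\infty\le2h$, so assume otherwise.

Some node $i$ has $n^{-1}\sum_{i'}\vartheta(i,i')\le\rho$. At least $n/2$ other nodes then have $\vartheta(i,i')\le2\rho$. By exchangeability, for $1\le b\le k$,
\begin{equation}\label{eq:oneb}
\bigl|\Cov\bigl(G(Y_{b+1}),W(Y_1,\dots,Y_b)\bigr)\bigr|\le2Cb\rho\|G\|_{BL}\|W\|_{BL}.
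\end{equation}

\emph{Step 1: a Lipschitz approximation.} For independent uniform signs, put $G_\sigma=\sum_j\sigma_jg_j$. Let $\mathcal G=(\rho/J)\mathbb Z^v$ and $M=K_1\sqrt{J\ell}$, and let $[\,\cdot\,]_M$ denote truncation to $[-M,M]$. Define
\[
\tilde G_\sigma(y)=\Bigl[\inf_{y'\in\mathcal G}\bigl\{[G_\sigma(y')]_M+M\|y-y'\|\bigr\}\Bigr]_M .
\]
Then $\|\tilde G_\sigma\|_{BL}\le2M$. At a point $y\in\mathcal G$, we have $\tilde G_\sigma(y)=G_\sigma(y)$ provided that $|G_\sigma(y)|\le M$ and $|G_\sigma(y)-G_\sigma(y')|\le M\|y-y'\|$ for every $y'\in\mathcal G$ within distance $2$ of $y$.

These are at most $(5J/\rho)^v$ conditions. By Hoeffding's inequality, each fails with probability at most $2e^{-M^2/(2J)}$. For $K_1=K_1(v)$ large, they all hold with probability at least $1-\rho/J$. Passing to a nearest grid point, we obtain
\begin{equation}\label{eq:approx}
E_\sigma|G_\sigma(y)-\tilde G_\sigma(y)|\lesssim(J+M)\rho/J\lesssim\rho\sqrt\ell\qquad\text{for all }y\in\mathbb R^v.
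\end{equation}

\emph{Step 2: exponential weights.} Let $s=1/(h\sqrt k)$, and define
\[
\Phi_b=\log\sum_j\exp\Bigl(s\sum_{i\le b}X_{ij}\Bigr),\qquad w_{bj}=\exp\Bigl(s\sum_{i\le b}X_{ij}-\Phi_b\Bigr).
\]
Hoeffding's lemma, applied to the probability vector $(w_{bj})_j$, gives
\[
\Phi_{b+1}-\Phi_b\le s\sum_jw_{bj}X_{b+1,j}+2s^2h^2 .
\]
As a function of $(Y_1,\dots,Y_b)$, $W_\sigma=\sum_j\sigma_jw_{bj}$ satisfies $|W_\sigma|\le1$ and $\Lip(W_\sigma)\le2s$. By \eqref{eq:oneb} and \eqref{eq:approx}, for $0\le b<k$,
\[
E\sum_jw_{bj}X_{b+1,j}=E_\sigma\Cov\bigl(G_\sigma(Y_{b+1}),W_\sigma\bigr)\lesssim\sqrt\ell\,\kappa\,k(1+s).
\]
Since $\Phi_0=\log J$, summing over $b$ yields
\[
E\|S^{\{1,\dots,k\}}\|_\infty\le\frac{E\Phi_k}{sk}\lesssim\ell\Bigl(\frac h{\sqrt k}+\kappa k+\frac{\kappa\sqrt k}h\Bigr)\lesssim\ell\bigl(h^{2/3}\kappa^{1/3}+\kappa^{1/2}\bigr).
\]
Finally, $S$ is the average of $S^A$ over all $k$-subsets $A$, and these vectors have the same law.
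\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Rescale $f$ and $\theta$ so that $L=1$ and $\Theta$ has diameter at most one. Write $\nu=Q_n-Q$. Fix $\theta_*\in\Theta$ and $R\in(0,1]$, and put
\[
\Theta_R=\{\theta\in\Theta:\|\theta-\theta_*\|\le R\},\qquad \omega(R)=E\sup_{\theta\in\Theta_R}|\nu(\theta)-\nu(\theta_*)| .
\]
Let $T_0=\{\theta_*\}$. For $1\le q\le\lceil\log_2(1/\rho)\rceil$, let $T_q\subset\Theta_R$ be a $2^{-q}R$-net with at most $(3\cdot2^q)^d$ points. Link each $\theta\in T_q$ to a nearest $\theta'\in T_{q-1}$. The functions $\frac12\{f(\cdot,\theta)-f(\cdot,\theta')\}$ form a finite class of the kind considered above, with
\[
h=2^{-q}R,\qquad J\lesssim(R/h)^d,\qquad \ell\lesssim\ell_n .
\]
The quantity $\omega(R)$ is at most $2R\rho$ plus twice the sum of $E\|S\|_\infty$ over these $O(\ell_n)$ classes.

(i) Let $x=\rho^{1/2}(R/h)^{d/2}$, the order of the bound \eqref{eq:second}. Then
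\begin{align*}
\min\{x,h\rho^{1/6}\}&\le x^{\frac2{d+2}}(h\rho^{1/6})^{\frac d{d+2}}=R^{\frac d{d+2}}\rho^{\frac{d+6}{6d+12}},\\
\min\{x,h^{1/2}\rho^{1/4}\}&\le x^{\frac1{d+1}}(h^{1/2}\rho^{1/4})^{\frac d{d+1}}=R^{\frac d{2d+2}}\rho^{\frac{d+2}{4d+4}} .
\end{align*}
Hence \eqref{eq:second} and Lemma \ref{lem:free} give
\begin{equation}\label{eq:mod1}
\omega(R)\lesssim\ell_n^4\Bigl(R^{\frac d{d+2}}\rho^{\frac{d+6}{6d+12}}+R^{\frac d{2d+2}}\rho^{\frac{d+2}{4d+4}}\Bigr).
\end{equation}

(ii) Put $h_1=(R^d\rho)^{1/(d+2)}$. I claim that every class satisfies
\[
E\|S\|_\infty\lesssim\ell_n^{5/2}\bigl(h_1\rho^{1/6}+h_1^{1/2}\rho^{1/4}\bigr).
\]
For $h\le h_1$, this is Lemma \ref{lem:free}. For $h>h_1$, use Lemma \ref{lem:euclid} with $\kappa$ replaced by $\bar\kappa=(R/h)^{d/2}\rho$. Since $\bar\kappa\le h_1\rho^{1/2}$, the term $\bar\kappa^{1/2}$ obeys the claim. The other term, $h^{2/3}\bar\kappa^{1/3}$, is proportional to $h^{(4-d)/6}$.

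If $d\ge4$, this term is at most its value $h_1\rho^{1/6}$ at $h_1$. If $d<4$, it increases in $h$ while $x$ decreases. At $h_2=(R^d\rho^{1/2})^{1/(d+2)}\le h_1^{1/2}$, both equal $h_2\rho^{1/4}$. Using Lemma \ref{lem:euclid} for $h\le h_2$ and \eqref{eq:second} for $h>h_2$ proves the claim. Therefore
\begin{equation}\label{eq:mod2}
\omega(R)\lesssim\ell_n^4\Bigl(R^{\frac d{d+2}}\rho^{\frac{d+8}{6d+12}}+R^{\frac d{2d+4}}\rho^{\frac{d+4}{4d+8}}\Bigr).
\end{equation}

In both parts, take $R=1$ and use $E|\nu(\theta_*)|\lesssim\rho^{1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{The network.}

\begin{lemma}\label{lem:network}
Fix an integer $\lambda\ge2$. For all large $n$, there is a connected network with degrees at most $10\lambda+22$ such that
\[
\lambda^{-d_n(A,B)}\ge\frac{k}{4\lambda^3n\log n}
\]
for all $A,B\subset N_n$ and all integers $1\le k\le\min\{|A|,|B|,\sqrt n\}$.
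\end{lemma}

\begin{proof}
Let $\pi_1,\dots,\pi_D$ be independent uniform permutations of $N_n$, where $D=5(\lambda+2)$. Put $\Gamma(U)=\bigcup_q\pi_q(U)$. If $|U|=s$ and $|U'|=\lambda s\le n^{4/5}$, then
\[
\Pr\bigl(\Gamma(U)\subset U'\bigr)\le(\lambda s/n)^{Ds}\le n^{-(\lambda+2)s}.
\]
There are at most $n^{(\lambda+1)s}$ such pairs, and $\sum_{s\ge1}n^{-s}<1$. We can therefore fix the permutations so that $|\Gamma(U)|\ge\lambda|U|$ whenever $\lambda|U|\le n^{4/5}$. Iterating, and passing to subsets as needed, gives $|\Gamma^t(U)|\ge\lambda^t|U|$ whenever $\lambda^t|U|\le n^{4/5}$.

For $k\le\sqrt n$, let $t$ be the least integer with $k\lambda^{2t}\ge4n\log n$. For large $n$, we have $k\lambda^t\le2\lambda\sqrt{kn\log n}\le n^{4/5}$. Draw a further uniform permutation $\pi_0$. For $k$-sets $A$ and $B$,
\[
\Pr\bigl(\pi_0(\Gamma^t(A))\cap\Gamma^t(B)=\emptyset\bigr)\le\exp(-k^2\lambda^{2t}/n)\le n^{-4k}.
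\]
Since $\sum_{k\ge1}n^{2k}n^{-4k}<1$, some $\pi_0$ avoids all these events.

Link each $i$ to $\pi_0(i),\dots,\pi_D(i)$, discarding loops. The degrees are at most $2D+2$. Any two $k$-sets are within distance $2t+1$, and $\lambda^{2t+1}\le4\lambda^3n\log n/k$. Larger sets are at least as close. The case $k=1$ gives connectedness.
\end{proof}

Given $\varepsilon$, choose $\lambda$ so large that $\Delta=10\lambda+22$ satisfies $\Delta^{1-\varepsilon}\le\lambda/2$. With $\vartheta_{n,s}=\lambda^{-s}$,
\[
\rho_n\le\frac1n\sum_{s\ge0}\min\{\Delta^s,n\}\lambda^{-s}\le n^{-1+\varepsilon}\sum_{s\ge0}(\Delta^{1-\varepsilon}/\lambda)^s\le2n^{-1+\varepsilon}.
\]

\paragraph{The criterion.}
Fix numbers, to be chosen below, with
\begin{equation}\label{eq:range}
0<\gamma<\alpha,\qquad0<\beta<1/4,\qquad\alpha+\beta<1/2 .
\end{equation}
Put $R_l=2^{-l\gamma/\alpha}$. For each $l$ beyond some $l_0$, the annulus $\{R_{l+1}<\|\theta\|<R_l\}$ contains $J_l\asymp(2^lR_l)^d$ disjoint balls of radius $2^{-l}$, with $3\le J_l\le2^{ld}$. Label these balls by a set $\mathcal J_l\subset\{2^l+1,\dots,2^{l+1}\}^d$, and put $\mathcal J=\bigcup_l\mathcal J_l$. Let $\theta_j$ and $h_j$ be the center and radius of the ball with label $j$. There are two designs.
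\begin{itemize}
\item \emph{Design S.} Here $\mathcal Y=[0,1]^{\mathcal J}$ and $\dist(y,y')=\sup_jh_j|y^{(j)}-y'^{(j)}|$. The law $P$ is the product of uniform laws, and $\phi_j(y)=\cos(\pi y^{(j)})$.
\item \emph{Design E.} Here $\mathcal Y=\mathbb R^d$, the law $P$ is uniform on $[0,1]^d$, and $\phi_j(y)=\prod_{q=1}^d\cos(\pi j_qy^{(q)})$.
\end{itemize}
In each design, the $\phi_j$ are centered, orthogonal in $L^2(P)$, and bounded by one. They have a common second moment $c_0$, equal to $1/2$ or $2^{-d}$, and $h_j\Lip(\phi_j)\le2\pi\sqrt d$. Define
\[
f(y,\theta)=-\|\theta\|^2+\sum_{j\in\mathcal J}\bigl(h_j-\|\theta-\theta_j\|\bigr)_+\phi_j(y).
\]
The balls are disjoint, so Assumption \ref{a:class} holds.

\paragraph{The data.}
For row $n$, set
\begin{gather*}
l=\lceil\alpha\log_2n\rceil,\qquad h=2^{-l}\asymp n^{-\alpha},\qquad R=R_l\asymp n^{-\gamma},\qquad J=J_l\asymp n^{d(\alpha-\gamma)},\\
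\eta=n^{-\beta},\qquad\delta=h\eta,\qquad k=\lfloor1/(\eta^2\log J)\rfloor,\qquad\mu=\min\{\delta,2/k\}.
\end{gather*}
For large $n$, we have $1\le k\le\sqrt n$. For $z=(j,\sigma)\in\mathcal J_l\times\{-1,1\}$, let $dP_z=(1+\sigma\eta\phi_j)\,dP$. Draw $Z$ uniformly from this set of pairs. Given $Z$, draw $Y_1,\dots,Y_n$ independently from $P_Z$. The row is exchangeable with marginal law $P$, so $Q(\theta)=-\|\theta\|^2$.

\begin{lemma}\label{lem:cov}
Let $A$ and $B$ be disjoint sets of sizes $a$ and $b$, and let $\|F\|_{BL},\|G\|_{BL}\le1$. Then
\[
\frac{|\Cov(F(Y_A),G(Y_B))|}{ab}\lesssim
\begin{cases}
\mu^2&\text{if }\min\{a,b\}>k,\\
\delta^2/J&\text{if }\min\{a,b\}\le k,\text{ in Design S},\\
\delta^2/J+\delta\mu/\sqrt J&\text{if }\min\{a,b\}\le k,\text{ in Design E}.
\end{cases}
\]
\end{lemma}

\begin{proof}
Put $D_F(z)=\int F\,dP_z^a-\int F\,dP^a$. By conditional independence, the covariance equals $\Cov(D_F(Z),D_G(Z))$. Telescoping the product density gives
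\begin{equation}\label{eq:telescope}
D_F(z)=\sigma\eta\sum_{t=1}^a\int F(y_1,\dots,y_a)\,L_{z,t}\,\phi_j(y_t)\,dP^a,\qquad L_{z,t}=\prod_{u<t}\bigl(1+\sigma\eta\phi_j(y_u)\bigr).
\end{equation}
Here $L_{z,t}\ge0$ has integral one and does not involve $y_t$.

\emph{Design S.} Integrate out the coordinates outside $\mathcal J_l$. Then $F$ is a Lipschitz function on a finite-dimensional cube. Its partial derivatives $\partial_{t,j}F$ in $y_t^{(j)}$ satisfy $\sum_{j\in\mathcal J_l}|\partial_{t,j}F|\le h$ almost everywhere. Integrate \eqref{eq:telescope} by parts in $y_t^{(j)}$. The boundary terms vanish, so
\[
|D_F(z)|\le\eta\sum_{t=1}^a\int|\partial_{t,j}F|\,L_{z,t}\,dP^a .
\]
It follows that
\[
|D_F(z)|\le a\delta\qquad\text{and}\qquad E|D_F(Z)|\le\frac\delta J\sum_{t=1}^a\int\max_zL_{z,t}\,dP^a .
\]
With $q=\log J\ge1$, Hoeffding's lemma gives $\int L_{z,t}^q\,dP^a\le\exp(q^2\eta^2a/2)$. Hence, for $a\le k$,
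\[
\int\max_zL_{z,t}\,dP^a\le(2J)^{1/q}\exp(q\eta^2a/2)\le2e^{3/2},
\]
and so $E|D_F(Z)|\lesssim a\delta/J$. The covariance is at most $2\|D_G\|_\infty E|D_F(Z)|$ in absolute value. This proves the second case.

\emph{Design E.} Integrate \eqref{eq:telescope} by parts in $y_t^{(1)}$, writing $\partial_tF$ for that derivative:
\begin{equation}\label{eq:parts}
D_F(z)=-\frac{\sigma\eta}{\pi j_1}\sum_{t=1}^a\int\partial_tF\;L_{z,t}\,\tilde\phi_j(y_t)\,dP^a .
\end{equation}
Here $|\partial_tF|\le1$, and $\tilde\phi_j$ is $\phi_j$ with its first cosine replaced by a sine. Since $1/j_1\le h$, we again have $|D_F(z)|\le a\delta$.

For fixed $\sigma$ and $t$, the functions $L_{(j,\sigma),t}\,\tilde\phi_j(y_t)$ are orthogonal across $j$, as one sees by integrating over $y_t$ first. If $a\le k$, their squared norms are at most $(1+\eta^2)^a\le e$. Bessel's inequality and the triangle inequality then give
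\[
\bigl(ED_F(Z)^2\bigr)^{1/2}\lesssim a\delta/\sqrt J\qquad(a\le k).
\]

In both designs, $a>k$ implies $\|D_F\|_\infty\le\min\{a\delta,2\}\le a\mu$. The first and third cases now follow from the Cauchy--Schwarz inequality.
\end{proof}

Note that $k=n^{2\beta+o(1)}$ and $\mu=n^{-\max\{\alpha+\beta,2\beta\}+o(1)}$. Suppose that
\begin{align}
2(\alpha+\beta)+d(\alpha-\gamma)&>1,\label{eq:c1}\\
2\beta+2\max\{\alpha+\beta,2\beta\}&>1,\label{eq:c2}\\
\alpha+\beta+\tfrac d2(\alpha-\gamma)+\max\{\alpha+\beta,2\beta\}&>1\qquad\text{(required in Design E only)}.\label{eq:c3}
\end{align}
These make $\delta^2/J$, $\mu^2/k$, and $\delta\mu/\sqrt J$, respectively, of order $o(1/(n\log n))$. Apply Lemma \ref{lem:network} with the present $k$ if $\min\{a,b\}>k$, and with $1$ in place of $k$ otherwise. Comparison with Lemma \ref{lem:cov} shows that Assumption \ref{a:psi} holds with $C=1$ and $\vartheta_{n,s}=\lambda^{-s}$ for all large $n$.

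Under $P_z$, orthogonality shows that the population criterion is
\begin{equation}\label{eq:Qz}
Q_z(\theta)=-\|\theta\|^2+\sigma c_0\eta\bigl(h-\|\theta-\theta_j\|\bigr)_+ .
\end{equation}
Hence $\Var Q_n(\theta)\le1/n+\Var Q_Z(\theta)\le1/n+\delta^2/J=O(1/n)$. Thus \eqref{eq:range} and \eqref{eq:c1}--\eqref{eq:c3} produce an $\varepsilon$-example.

Given $Z$, the data are independent. Applying Hoeffding's maximal inequality to the at most $2^{l'd}$ functions at each level $l'$ gives
\begin{equation}\label{eq:iid}
E\Bigl[\sup_\theta|Q_n(\theta)-Q_Z(\theta)|\ \Big|\ Z\Bigr]\lesssim\sum_{l'\ge1}2^{-l'}\sqrt{l'/n}\lesssim n^{-1/2}=o(\delta).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Start from $\gamma=0$ and the following values:
\[
\begin{array}{llll}
\text{Design S:}&\beta=\min\{\frac16,\frac d{4d+4}\},&\alpha=\frac{1-2\beta}{d+2},&\alpha+\beta=r_d;\\[4pt]
\text{Design E:}&\beta=\min\{\frac16,\frac d{4d+8}\},&\alpha=\frac1{d+2},&\alpha+\beta=r_d^*.
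\end{array}
\]
Substitution shows that the required conditions among \eqref{eq:c1}--\eqref{eq:c3} hold with $\ge$ in place of $>$. Multiply $\alpha$ and $\beta$ by a factor slightly above one, and then take $\gamma>0$ small enough. The inequalities become strict, \eqref{eq:range} holds, and $\alpha+\beta$ increases by less than $\varepsilon$. It therefore suffices to prove both claims with the threshold $c_0\delta/2\asymp n^{-\alpha-\beta}$.

By \eqref{eq:Qz}, $\|Q_z-Q\|_\infty=c_0\delta$ for every $z$. Together with \eqref{eq:iid}, this proves (i).

For (ii), let $\tilde Q$ be any estimator, and put $\mathcal E=\{\|\tilde Q-Q\|_\infty<c_0\delta/2\}$. If $\Pr(\mathcal E)\le1/2$, we are done. Otherwise, since the row is a mixture of the laws $P_z^n$, some $z$ has $P_z^n(\mathcal E)>1/2$. Under that i.i.d.\ law the target is $Q_z$, and $\|\tilde Q-Q_z\|_\infty>c_0\delta/2$ on $\mathcal E$.
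\end{proof}

\subsection{Proof of Corollary \ref{cor:m}}

\begin{proof}
Normalize as in the proof of Theorem \ref{thm:upper}, and take $\theta_*=\theta_0$. Let $m=m_d$ when using \eqref{eq:mod1}, and $m=m_d^*$ when using \eqref{eq:mod2}.

Each term in those bounds has the form $R^a\rho^b$ with $a<1$ and $b/(2-a)\ge m$. Indeed, for the second terms this ratio equals $m_d$ and $m_d^*$. For the first terms it equals $(d+6)/(6d+24)>m_d$ and $(d+8)/(6d+24)>m_d^*$. Hence
\[
\omega(R)\lesssim\ell_n^4R\rho^m\qquad\text{for }\rho^m\le R\le1 .
\]
If $R/2<\|\hat\theta_M-\theta_0\|\le R$, then $\nu(\hat\theta_M)-\nu(\theta_0)\ge cR^2/4$. By Markov's inequality, this event has probability $\lesssim\ell_n^4\rho^m/R$. For $t\ge\rho^m$, summing over dyadic $R>t$ gives $\Pr(\|\hat\theta_M-\theta_0\|>t)\lesssim\ell_n^4\rho^m/t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:m}}

\begin{proof}
Use the construction of Appendix \ref{app:lower}. Start from $\gamma=m_d$ in Design S or $\gamma=m_d^*$ in Design E, and put
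\[
\beta=(1-4\gamma)/2,\qquad\alpha=2\gamma-\beta .
\]
Since $1/6<\gamma<1/4$, \eqref{eq:range} holds. The quantity $d(\alpha-\gamma)$ equals $1-4\gamma$ in Design S and $2(1-4\gamma)$ in Design E. So the required conditions among \eqref{eq:c1}--\eqref{eq:c3} hold with $\ge$.

Multiply all three parameters by a factor slightly above one, and then increase $\gamma$ by a much smaller amount. The inequalities become strict, \eqref{eq:range} still holds, $\gamma$ increases by less than $\varepsilon$, and now $\alpha+\beta<2\gamma$. In particular, $c_0\delta\ge4R^2$ for large $n$. It suffices to prove both claims with the threshold $R_{l+1}/2\asymp n^{-\gamma}$.

(i) With probability $1/2$, $Z=(j,1)$ for some $j$. In that case $Q_Z(\theta_j)\ge3c_0\delta/4$, while $Q_Z\le0$ outside the ball with label $j$. By \eqref{eq:iid}, $\hat\theta_M$ lies in that ball with conditional probability tending to one. Then $\|\hat\theta_M\|>R_{l+1}$.

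(ii) Let $z=(j,1)$ and $x=\|\theta-\theta_j\|$. By \eqref{eq:Qz},
\[
Q_z(\theta_j)-Q_z(\theta)\ge x^2-2Rx+c_0\eta\min\{x,h\}\ge x^2/2 .
\]
The last step uses $c_0\eta\ge4R^2/h\ge4R$ if $x\le h$, and $c_0\eta h\ge4R^2$ if $x>h$. So $P_z^n$ satisfies Assumption \ref{a:id} with maximizer $\theta_j$ and $c=1/2$.

For any estimator $\tilde\theta$, put $\mathcal E=\{\|\tilde\theta\|\ge R_{l+1}/2\}$. If $\Pr(\mathcal E)\ge1/3$, we are done. Otherwise, some $z=(j,1)$ has $P_z^n(\mathcal E)<2/3$. Outside $\mathcal E$, we have $\|\tilde\theta-\theta_j\|>R_{l+1}/2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gmm}}

\begin{proof}
The process $\bar f_n-E\bar f_n$ is Lipschitz in $\theta$ with a fixed constant. The shell $\{\theta\in\Theta:R/2<\|\theta-\theta_0\|\le R\}$ therefore has a net, of size bounded independently of $R$ and $n$, that approximates the process to within $cR/8$.

Apply Chebyshev's inequality at the net points. Outside an event of probability $O(\rho/R^2)$, we have $\|\bar f_n-E\bar f_n\|\le cR/4$, and hence $\|\bar f_n\|\ge cR/4$, throughout the shell. Sum over $R=2t,4t,\dots$. With probability $1-O(\rho/t^2)$, we obtain $\|\bar f_n(\theta)\|\ge ct/2$ whenever $\|\theta-\theta_0\|>t$.

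On the other hand, the definition of $\hat\theta_{GMM}$ and the convergence of $W_n$ give
\[
\|\bar f_n(\hat\theta_{GMM})\|\le O_p(1)\,\|\bar f_n(\theta_0)\|=O_p(\rho^{1/2}).
\]
Take $t$ to be a large multiple of $\rho^{1/2}$.
\end{proof}

\subsection{Absence of a Rate without Uniform Lipschitz Constants}\label{app:slow}

Let $e_n\to0$, and assume without loss of generality that $e_n\ge n^{-1/2}$. Use Design E with $\eta=1$, and with a level $l(n)\to\infty$ that grows so slowly that $2^{-l(n)}/e_n\to\infty$. Each level is then used by finitely many rows. Relabel the balls by distinct vectors of positive integers, so that $j_1\ge n$ whenever $j\in\mathcal J_{l(n)}$.

Each $f(\cdot,\theta)$ is still bounded and Lipschitz, and $f$ is still uniformly Lipschitz in $\theta$. So Sasaki's Assumptions 3--5 hold. By \eqref{eq:parts}, $|D_F|\le a/n$, and the covariances in Lemma \ref{lem:cov} are at most $ab/n^2$ in absolute value. Assumption \ref{a:psi} therefore holds for large $n$ on the network of Lemma \ref{lem:network}, with $\rho_n\le2n^{-1+\varepsilon}$. Yet \eqref{eq:Qz} and \eqref{eq:iid} give
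\[
\sup_\theta|Q_n(\theta)-Q(\theta)|\ge c_02^{-l(n)}-O_p(n^{-1/2}),
\]
which exceeds $e_n$ with probability tending to one. \qed

\end{document}
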